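# Robust Nash equilibria from a single polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust game, each player receives only a linear message about the opponent's mixed action and maximizes the worst payoff compatible with it. Perchet (2020) used normal fans to reduce such games to bi-matrix games when the messages are semi-standard. He treated general messages separately, using results on fiber polytopes.

We give one short proof for both cases. Each player chooses a mixed action together with a lower bound on her payoff that she can evaluate from her message. These pairs form a polyhedron that does not depend on the opponent's play, and its vertices are the pure actions of a bi-matrix game. Only textbook linear programming is needed, and the reduction holds without the semi-standard assumption.

**Keywords:** Robust game; Bi-matrix game; Linear programming duality

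## 1. Introduction.

A decision maker who cannot settle on one prior may rank her options by their worst case (Gilboa and Schmeidler, 1989). When several such agents interact, one obtains a robust game (Aghassi and Bertsimas, 2006). Fixed point theorems still provide equilibria. However, a worst-case payoff is only concave in the player's own mixed action, so there may be no pure best response, and algorithms for finite games do not apply directly.

Perchet (2020) overcame this for two-player games with linear messages. His first main result (Theorem 7 there) says that the robust equilibria of a semi-standard game are those induced by the Nash equilibria of an auxiliary bi-matrix game. His second (Theorem 12) describes the robust equilibria of any game by fully labeled pairs.

**Results and outline.**

Both theorems follow from one identity, Lemma 4, which also yields a stronger statement: *every* robust game in this model reduces to a bi-matrix game (Theorem 5). The reduction is polynomial when the kernels of the message maps have bounded dimension.

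Section 2 gives the model and Section 3 the semi-standard case. The whole proof of the reduction is in Section 4. Section 5 deduces the description by labels and turns to the Lemke-Howson algorithm. The appendices contain an example, the oddness statement and two corollaries; the main theorems do not depend on them.

**Relation to earlier work.**

The proofs of Perchet (2013, 2020) follow the set $\Phi(y)$ of payoff vectors compatible with the message as the opponent's action $y$ varies. In the semi-standard case, they show that $\Phi$ is linear for Minkowski addition and extract best responses from its normal fan. In general, they first cut the simplex into pieces on which $\Phi$ is linear, by results of Billera and Sturmfels (1992) and Rambau and Ziegler (1996). All these steps disappear here, because in the dual program $y$ enters only the objective.

The dualization itself is well known. It is routine in robust optimization, and Aghassi and Bertsimas (2006) apply it to games. Formula (2) below is essentially the evaluation rule of Lehrer (2012) for partially specified probabilities. Lugosi et al. (2008, Appendix A) use the vertices of this dual, for a fixed mixed action, to prove a Lipschitz bound. Related piecewise linearity is used by Mannor et al. (2011) and Lattimore (2022). Replacing a polytope of strategies by its vertices is also standard for bilinear games; see Garg et al. (2011) for that class.

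The step added here is to take vertices *jointly* in the mixed action and the dual variable, and to use the dual variable as the row of payoffs. One mixed action may then give several rows. Perchet (2013, Example 3) makes such a duplication by hand in one game, and leaves open whether suitable payoffs always exist.

## 2. Robust games with two players.

**Payoffs and messages.** The players have finite action sets $\mathcal A$ and $\mathcal B$, of sizes $A$ and $B$, and mixed action sets $\mathcal X=\Delta(\mathcal A)$ and $\mathcal Y=\Delta(\mathcal B)$. Their payoffs $u$ and $v$ are bilinear. We write $u(x,\cdot)$ for the vector $(u(x,b))_{b\in\mathcal B}$, and compare vectors coordinatewise.

Two matrices $\mathbf M$ and $\mathbf N$ give the message $\mathbf My$ of player 1 and the message $\mathbf Nx$ of player 2. The worst-case payoffs are

$$g(x,y)=\min\{u(x,y'):\ y'\in\mathcal Y,\ \mathbf My'=\mathbf My\},$$

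$$h(x,y)=\min\{v(x',y):\ x'\in\mathcal X,\ \mathbf Nx'=\mathbf Nx\}.$$

In Perchet's notation, $g(x,y)=\min_{U\in\Phi(y)}\langle x,U\rangle$. Let $\mathrm{BR}_1(y)=\arg\max_{x\in\mathcal X}g(x,y)$ and $\mathrm{BR}_2(x)=\arg\max_{y\in\mathcal Y}h(x,y)$.

**Definition 1** *A robust Nash equilibrium is a pair $(x,y)$ with $x\in\mathrm{BR}_1(y)$ and $y\in\mathrm{BR}_2(x)$.*

**Finite families of mixed actions.** Let $(x[\ell])_{\ell\in\mathcal L}$ be a family of $L$ points of $\mathcal X$, with repetitions allowed. A lottery $p\in\Delta(\mathcal L)$ *induces* the mixed action $\sum_\ell p_\ell x[\ell]$. Call the family *sufficient* if every set $\mathrm{BR}_1(y)$ is the convex hull of the members it contains. This is the property that Perchet's proofs draw from his Lemmas 4 and 11. The same terms apply to a family $(y[k])_{k\in\mathcal K}$ of $K$ points of $\mathcal Y$ and to $q\in\Delta(\mathcal K)$.

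**Two facts from linear programming.** We use the following (Schrijver, 1986, Chapters 7 and 8).

- **(LP1)** If $\min\{\langle c,\xi\rangle: E\xi=e,\ \xi\ge0\}$ is finite, it equals $\max\{\langle\lambda,e\rangle: E^\top\lambda\le c\}$, and this maximum is attained.
- **(LP2)** A non-empty polyhedron containing no line has finitely many vertices. Each of its points is a convex combination of vertices plus a recession direction.

## 3. A first look: semi-standard games

**Definition 2** *The messages of player 1 are semi-standard if the distinct columns of $\mathbf M$ are linearly independent. The game is semi-standard if this also holds for $\mathbf N$.*

Group the actions of $\mathcal B$ with equal columns into *cells*. Then $\mathbf My'=\mathbf My$ means that $y'$ and $y$ give the same mass to every cell. The worst $y'$ moves the mass of each cell to its worst action, so

$$g(x,y)=\langle\underline u(x),y\rangle,\qquad\text{where }\ \underline u(x)_b=\min\{u(x,b'):\ b'\text{ in the cell of }b\}.\tag{1}$$

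**Theorem 3 (Perchet, 2020, Theorem 7)** *In a semi-standard game, there are sufficient families $(x[\ell])$ and $(y[k])$ such that the robust Nash equilibria are exactly the pairs induced by the Nash equilibria of the bi-matrix game with payoffs $g(x[\ell],y[k])$ and $h(x[\ell],y[k])$.*

We prove this in Section 4. Section 5 shows that any other sufficient families work equally well.

Formula (1) suggests the method. Among the vectors below $u(x,\cdot)$ whose expectation can be read from the message, $\underline u(x)$ is the largest. For general messages there may be no largest one, so we let the player choose among them.

## 4. Reduction to a bi-matrix game. The general case.

In this section $\mathbf M$ and $\mathbf N$ are arbitrary.

### 4.1. The auxiliary game

**Actions.** Let $E$ be the matrix $\mathbf M$ with a row of ones appended, and let $W\subset\mathbb R^B$ be its row space. Consider the polyhedron

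$$P=\{(x,w)\in\mathcal X\times W:\ w\le u(x,\cdot)\}.$$

It is non-empty because $W$ contains the constant vectors. Since $\mathcal X$ is bounded, every recession direction has the form $(0,r)$ with $r\le0$. In particular, $P$ contains no line. Its vertices $(x[\ell],w[\ell])$, $\ell\in\mathcal L$, are the pure actions of player 1.

The pure actions $(y[k],z[k])$, $k\in\mathcal K$, of player 2 are defined in the same way from $\mathbf N$ and the constraint $z\le v(\cdot,y)$.

**Payoffs.** The auxiliary bi-matrix game has payoffs

$$\widetilde u(\ell,k)=\langle w[\ell],y[k]\rangle,\qquad\widetilde v(\ell,k)=\langle z[k],x[\ell]\rangle.$$

### 4.2. Correspondence of equilibria

**Lemma 4** *For all $x\in\mathcal X$ and $y\in\mathcal Y$,*

$$g(x,y)=\max\Big\{\sum_\ell p_\ell\langle w[\ell],y\rangle:\ p\in\Delta(\mathcal L)\text{ induces }x\Big\}.$$

**Proof:** By definition, $g(x,y)$ is the minimum of $\langle u(x,\cdot),y'\rangle$ subject to $Ey'=Ey$ and $y'\ge0$. Applying (LP1) and writing $w=E^\top\lambda$ gives

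$$g(x,y)=\max\{\langle w,y\rangle:\ (x,w)\in P\}.\tag{2}$$

If $p$ induces $x$, then $(x,\sum_\ell p_\ell w[\ell])\in P$ by convexity. Conversely, if $(x,w)\in P$, then (LP2) gives a lottery $p$ that induces $x$ and satisfies $w\le\sum_\ell p_\ell w[\ell]$. Since $y\ge0$, the two maxima agree. □

**Theorem 5** *In every robust game, the families $(x[\ell])$ and $(y[k])$ are sufficient, and the robust Nash equilibria are exactly the pairs induced by the Nash equilibria of the auxiliary game.*

**Proof:** Let $R_1(y)$ be the face of $\Delta(\mathcal L)$ on which $p\mapsto\sum_\ell p_\ell\langle w[\ell],y\rangle$ is maximal. This sum equals $\widetilde u(p,q)$ whenever $q$ induces $y$. Hence $R_1(y)$ is the set of best responses to *every* such $q$.

Maximize the sum first over the lotteries that induce a given $x$, and then over $x$. By Lemma 4,

$$x\in\mathrm{BR}_1(y)\iff x\text{ is induced by some }p\in R_1(y).\tag{3}$$

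Thus $\mathrm{BR}_1(y)$ is the convex hull of some of the $x[\ell]$, which proves sufficiency. The same holds for player 2, with a face $R_2(x)$ of $\Delta(\mathcal K)$.

By (3), a pair $(x,y)$ is a robust Nash equilibrium if and only if it is induced by some $(p,q)\in R_1(y)\times R_2(x)$. For a pair $(p,q)$ that induces $(x,y)$, this membership says exactly that $(p,q)$ is a Nash equilibrium. □

**Proof of Theorem 3:** In a semi-standard game, $W$ consists of the vectors that are constant on cells. For these, $w\le u(x,\cdot)$ means $w\le\underline u(x)$. At a vertex of $P$ equality holds, since otherwise $w$ could be moved both up and down on some cell. By (1), $\widetilde u(\ell,k)=g(x[\ell],y[k])$. Likewise $\widetilde v(\ell,k)=h(x[\ell],y[k])$, and Theorem 5 applies. □

### 4.3. Size of the game and shape of the equilibrium set

The next two statements contain Corollaries 6, 8 and 9 of Perchet (2020). Their proofs are in Appendix C. Put $d=\dim\ker E\le\dim\ker\mathbf M$.

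**Corollary 6** *One has $L\le\binom{A+B}{d+1}$, and $L\le\binom{A+2d}{d+1}$ in the semi-standard case. Symmetric bounds hold for $K$. For rational games in which the kernels of $\mathbf M$ and $\mathbf N$ have bounded dimension, finding a robust Nash equilibrium reduces in polynomial time to finding a Nash equilibrium of a bi-matrix game.*

**Corollary 7** *The robust Nash equilibria of any robust game form a finite union of polytopes. In particular, this set has finitely many connected components, each closed and semi-algebraic.*

## 5. Labels and the Lemke-Howson algorithm

The algorithm of Lemke and Howson (1964), with lexicographic tie-breaking, finds a Nash equilibrium of any bi-matrix game (von Stengel, 2002). By Theorem 5, running it on the auxiliary game finds a robust Nash equilibrium. This needs neither an adaptation of the algorithm nor a non-degeneracy assumption.

To recover Perchet's description by labels, fix any sufficient families $(x[\ell])$ and $(y[k])$. Those of Theorem 5 will do, with or without their repetitions.

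If $q\in\Delta(\mathcal K)$ induces $y$, its *labels* are the $k\in\mathcal K$ with $q_k=0$ and the $\ell\in\mathcal L$ with $x[\ell]\in\mathrm{BR}_1(y)$. Labels of $p\in\Delta(\mathcal L)$ are defined symmetrically. A pair $(p,q)$ is *fully labeled* if every element of the disjoint union $\mathcal L\cup\mathcal K$ is a label of $p$ or of $q$.

**Theorem 8 (Perchet, 2020, Theorem 12)** *The robust Nash equilibria are exactly the pairs induced by fully labeled pairs.*

**Proof:** Let $(p,q)$ induce $(x,y)$. It is fully labeled exactly when $p$ is supported on $\{\ell:x[\ell]\in\mathrm{BR}_1(y)\}$ and $q$ is supported on $\{k:y[k]\in\mathrm{BR}_2(x)\}$. By sufficiency, $x$ is induced by such a $p$ if and only if $x\in\mathrm{BR}_1(y)$. The same holds for $y$. □

Suppose that all the maps $g(x,\cdot)$ and $h(\cdot,y)$ are linear, as in (1). Then the fully labeled pairs are precisely the Nash equilibria of the game with payoffs $g(x[\ell],y[k])$ and $h(x[\ell],y[k])$. So Theorem 3 holds for all sufficient families. It also holds under the weaker assumption that the uncertainty sets are linear (Perchet, 2020, Appendix B.2).

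Finally, let $\mathbf Y_\ell\subset\Delta(\mathcal K)$ be the set of points with label $\ell$, and $\mathbf X_k\subset\Delta(\mathcal L)$ the set of points with label $k$. The following is Perchet's non-degeneracy condition, except that we allow empty sets.

**Assumption 1** *The non-empty $\mathbf Y_\ell$ are full-dimensional polytopes in $\Delta(\mathcal K)$ with pairwise disjoint interiors, and no $q$ has more than $K$ labels. The same holds for the $\mathbf X_k$ in $\Delta(\mathcal L)$, where no $p$ has more than $L$ labels.*

**Theorem 9 (Perchet, 2020, Theorem 14)** *Under Assumption 1, the number of fully labeled pairs is finite and odd, and Lemke-Howson pivoting on these labels reaches one of them.*

Perchet obtains this from the classical path argument. We have no simplification of that step, but we write it out in Appendix B because these labels need not come from a bi-matrix game. The part of his Theorem 14 that concerns degenerate games is Corollary 7.

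## 6. Conclusion

Once the dual variable is counted as part of the action, a two-player robust game becomes a bi-matrix game. The semi-standard assumption serves only to make that variable a function of the mixed action. As in Perchet's reduction, the size bound is polynomial only for kernels of bounded dimension.

## References

M. Aghassi and D. Bertsimas. Robust game theory. *Math. Program., Ser. B*, 107:231–273, 2006.

L. J. Billera and B. Sturmfels. Fiber polytopes. *Ann. of Math.*, 135:527–549, 1992.

J. Garg, A. X. Jiang, and R. Mehta. Bilinear games: polynomial time algorithms for rank based subclasses. arXiv:1109.6182, 2011.

I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *J. Math. Econom.*, 18:141–153, 1989.

T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

E. Lehrer. Partially specified probabilities: decisions and games. *Am. Econ. J.: Microecon.*, 4:70–100, 2012.

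C. E. Lemke and J. T. Howson, Jr. Equilibrium points of bimatrix games. *J. Soc. Indust. Appl. Math.*, 12:413–423, 1964.

G. Lugosi, S. Mannor, and G. Stoltz. Strategies for prediction under imperfect monitoring. *Math. Oper. Res.*, 33:513–528, 2008.

S. Mannor, V. Perchet, and G. Stoltz. Robust approachability and regret minimization in games with partial monitoring. arXiv:1105.4995, 2011.

V. Perchet. Nash equilibria with partial monitoring; computation and Lemke-Howson algorithm. arXiv:1301.2662, 2013.

V. Perchet. Finding robust Nash equilibria. In *Algorithmic Learning Theory*, PMLR 117:725–751, 2020.

J. Rambau and G. M. Ziegler. Projections of polytopes and the generalized Baues conjecture. *Discrete Comput. Geom.*, 16:215–237, 1996.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

L. S. Shapley. A note on the Lemke-Howson algorithm. *Math. Program. Stud.*, 1:175–189, 1974.

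B. von Stengel. Computing equilibria for two-person games. In *Handbook of Game Theory with Economic Applications*, volume 3, pages 1723–1759. Elsevier, 2002.

## Appendix A. A game that is not semi-standard

Example 2 of Perchet (2020) shows that the payoffs $g(x[\ell],y[k])$ can give wrong equilibria outside the semi-standard case. Its data are

$$u=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad v=\begin{pmatrix}1&0&0\\0&2&0\end{pmatrix},\qquad\mathbf M=\begin{pmatrix}0&1&\tfrac13\end{pmatrix},\qquad\mathbf N=\mathrm{Id}.$$

Here $W=\{w:3w_3=2w_1+w_2\}$ and $P$ has four vertices. Player 2 keeps her three pure actions, so the auxiliary game is:

| $x[\ell]$ | $\widetilde u(\ell,\cdot)=w[\ell]$ | $\widetilde v(\ell,\cdot)$ |
|---|---|---|
| $(1,0)$ | $(1,-2,0)$ | $(1,0,0)$ |
| $(1,0)$ | $(0,0,0)$ | $(1,0,0)$ |
| $(\frac12,\frac12)$ | $(\frac12,\frac12,\frac12)$ | $(\frac12,1,0)$ |
| $(0,1)$ | $(0,1,\frac13)$ | $(0,2,0)$ |

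The first two rows replace the single row $(1,0,0)$ that $g$ would give to player 1.

The second row and the third column are strictly dominated. The remaining game has three equilibria. They induce the two pure diagonal pairs and the pair $x=(\frac23,\frac13)$, $y=(\frac56,\frac16,0)$. The source lists $y=(\frac34,\frac14,0)$ for the last one. This appears to be a numerical slip: against that $y$, the action $x$ guarantees $\frac5{12}$, whereas $(\frac12,\frac12)$ guarantees $\frac12$.

## Appendix B. Oddness under the non-degeneracy assumption

### B.1. Pivots are well defined

Let finitely many $n$-dimensional convex polyhedra $C_i$, called *tiles*, cover $\mathbb R^n$, where $n\ge1$. Assume that they have disjoint interiors and contain no line. Note that an interior point of one tile lies in no other tile.

Write $C_I=\bigcap_{i\in I}C_i$ and $J(\xi)=\{i:\xi\in C_i\}$. Assume that $|J(\xi)|\le n+1$ for all $\xi$, and call $\xi$ a *node* if equality holds.

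**Lemma 10** *A node $\xi$ is determined by $J(\xi)$. For each $j\in J(\xi)$, the set $C_{J(\xi)\setminus\{j\}}$ is a segment or a half-line, and the nodes on it are exactly its endpoints.*

**Proof:** Write $\operatorname{ri}$ and $\partial$ for relative interior and relative boundary.

*Step 1: if $J=J(\xi)$ for some point $\xi$, then $\operatorname{ri}C_J=\{\xi':J(\xi')=J\}$.*

Take an open ball $V$ around $\xi$ that meets only tiles of $J$. Let $\zeta\in C_J$ and $i\in J$, and let $\varepsilon>0$ be small. If $\eta\in\operatorname{int}C_i$ is close to $\xi$, then $\eta+\varepsilon(\eta-\zeta)$ lies in $V$, hence in a tile of $J$. That tile contains $\zeta$, hence $\eta$, so it is $C_i$. Letting $\eta\to\xi$ for each $i$ gives $\xi+\varepsilon(\xi-\zeta)\in C_J$. As $\zeta$ was arbitrary, $\xi\in\operatorname{ri}C_J$. The same applies to any $\xi'$ with $J(\xi')=J$.

Conversely, any $\xi'\in\operatorname{ri}C_J$ equals $t\xi+(1-t)\zeta$ for some $\zeta\in C_J$ and $0<t\le1$. By convexity, the tiles of $J$ cover its neighborhood $tV+(1-t)\zeta$. So no other tile contains $\xi'$.

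*Step 2: if $I$ and $C_I$ are non-empty, then $\dim C_I\le n+1-|I|$.*

Use downward induction on $|I|$. If $C_I$ is a point, the bound is the hypothesis. Otherwise $C_I$ has a facet, since it contains no line. By Step 1, each point of this facet lies in a tile outside $I$. So for some $i\notin I$,

$$\dim C_I-1\le\dim C_{I\cup\{i\}}\le n-|I|.$$

This proves the bound, and with it the first claim of the lemma.

Call $I$ *tight* if $C_I$ is non-empty and the bound is an equality. In that case the sets $C_{I\cup\{i\}}$ have smaller dimension than $C_I$ and cannot cover it. So Step 1 applies to $I$ and gives

$$\partial C_I=\bigcup_{i\notin I}C_{I\cup\{i\}}.\tag{4}$$

*Step 3: if $\xi$ is a node and $j\in J=J(\xi)$, then $J\setminus\{j\}$ is tight.*

Singletons are tight. It therefore suffices to enlarge any tight $I\subsetneq J\setminus\{j\}$ by one element of $J\setminus\{j\}$, keeping it tight.

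By (4), $\xi\in\partial C_I$, and near $\xi$ this boundary is covered by the closed sets $C_{I\cup\{i\}}$ with $i\in J\setminus I$. The boundary is a union of facets of dimension $n-|I|$, so the sets with $I\cup\{i\}$ tight already cover it near $\xi$.

Suppose that $i=j$ were the only such index. The convex set $C_{I\cup\{j\}}\subset\partial C_I$ lies in one facet of $C_I$. Since it covers $\partial C_I$ near $\xi$, no other facet passes through $\xi$. Then $\xi$ is in the relative interior of this facet, and hence of $C_{I\cup\{j\}}$. This contradicts (4) for the tight set $I\cup\{j\}\subsetneq J$.

Thus $C_{J\setminus\{j\}}$ has dimension one. It is not a line, and by (4) its endpoints are exactly its nodes. □

### B.2. Proof of Theorem 9

Suppose first that $K\ge2$. Tile the affine hull of $\Delta(\mathcal K)$, of dimension $n=K-1$, by the non-empty $\mathbf Y_\ell$ and the sets

$$Z_k=\{q:\ q_k\le0\text{ and }q_k\le q_{k'}\text{ for all }k'\},\qquad k\in\mathcal K.$$

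On the simplex, $J(q)$ is the label set of $q$. A point outside the simplex lies in at most $K-1$ tiles, because one of its coordinates is positive. So Lemma 10 applies, and the nodes are the finitely many points of the simplex with $K$ labels.

A set of $K-1$ labels that meets $\mathcal L$ defines a bounded set. The set $\mathcal K\setminus\{k\}$ defines a half-line starting at the pure action $k$, which is a node. Add an artificial node with label set $\mathcal K$. By Lemma 10, *whenever one label of a node is dropped, exactly one other node carries all the remaining labels*. For $K=1$ this is immediate. Do the same for $\Delta(\mathcal L)$, with an artificial node labeled $\mathcal L$.

The rest is the argument of Lemke and Howson (1964), in the form given by Shapley (1974). Fix a label $j_0$, and consider the pairs of nodes that together carry every label except possibly $j_0$.

- A fully labeled pair has one neighbor, obtained by dropping $j_0$.
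- Any other pair has exactly one duplicate label. It has two neighbors, obtained by dropping that label on either side.

Each move is undone by dropping the label just acquired. We therefore have a finite graph made of paths and cycles, whose endpoints are the fully labeled pairs of nodes. Their number is even.

Exactly one of these pairs involves an artificial node, since each artificial node can be completed only by the other. By counting labels, every fully labeled pair in $\Delta(\mathcal L)\times\Delta(\mathcal K)$ consists of nodes. So the number of such pairs is odd, and the path that starts at the artificial pair ends at one of them. □

## Appendix C. Deferred proofs

### C.1. Proof of Corollary 6

Let $\delta_1,\dots,\delta_d$ be a basis of $W^\perp=\ker E$. In the variables $x$ and $s=u(x,\cdot)-w$, the polyhedron $P$ is given by

$$x\ge0,\qquad s\ge0,\qquad\sum_ax_a=1,\qquad\langle u(x,\cdot)-s,\delta_j\rangle=0\quad(1\le j\le d).$$

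These are $d+1$ independent equations in $A+B$ non-negative variables. Every vertex is a basic solution: it is obtained by choosing $d+1$ independent columns and setting the other variables to zero. This gives the first bound. For bounded $d$, Gaussian elimination lists all vertices in polynomial time. The same holds for player 2, and Theorem 5 gives the reduction.

In the semi-standard case, $W^\perp$ consists of the vectors that sum to zero on each cell $\mathcal B_i$. Hence $d=\sum_i(|\mathcal B_i|-1)$, and at most $2d$ actions lie in cells of size two or more. For any other action $b$, the variable $s_b$ appears in no equation. So at most $A+2d$ columns are non-zero, which gives the second bound. □

### C.2. Proof of Corollary 7

Fix $S\subset\mathcal L$ and $T\subset\mathcal K$. In the auxiliary game, consider the pairs $(p,q)$, supported within $S$ and $T$, such that every $\ell\in S$ is a best response to $q$ and every $k\in T$ is a best response to $p$. These conditions are weak linear inequalities, so they define a polytope, possibly empty.

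The set of Nash equilibria is the union of these finitely many polytopes. By Theorem 5, the set of robust Nash equilibria is its image under a linear map. □
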